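# Optimal Fitting Capability of Curvilinear Distance Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A curvilinear distance metric compares two points of $\mathbb R^d$ by arc lengths along $m$ polynomial curves of degree $c$. Chen et al. showed that such a metric can separate similar from dissimilar training pairs when $m$ and $c$ are large enough. We determine how large they must be. For $d\ge2$, up to absolute constants, all sets of $N$ arbitrarily labelled pairs can be fitted if and only if $m\gtrsim\sqrt N$ and $mc\gtrsim N$, provided $c$ exceeds an absolute constant. For generic points the second condition becomes $mdc\gtrsim N$, which is a constant number of parameters per pair. For $n$ points labelled by classes and any relative margin $\gamma\in(0,1]$, the optimal degree has order $1+n\max\{\gamma,m^{-1/2}\}$. The upper bounds use curves folded many times along one straight line. The lower bounds use the fact that one curve can split only a few pairs of nearby points.

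## 1 Introduction

Metric learning seeks a distance that is small on similar pairs and large on dissimilar pairs. A Mahalanobis metric cannot always achieve this, even on three collinear points. Curvilinear Distance Metric Learning (CDML), introduced by Chen et al. [1] and surveyed in [2], replaces its straight axes by $m$ polynomial *measurer lines* of degree $c$. Their coefficients form a tensor $\mathcal M\in\mathbb R^{m\times d\times c}$.

The basic guarantee for CDML is the fitting theorem [1, Theorem 2]. It states that, for every $\Delta_{\rm margin}>0$, some tensor makes each dissimilar distance exceed each similar distance by more than $\Delta_{\rm margin}$. The proof assumes that the labels come from a partition into classes. It passes one curve through all $n$ points, with a degree bound of order $n^2$, and repeats the curve a number of times that depends on the data and the margin. It does not show whether more lines or a higher dimension permit a lower degree, and it gives no lower bound. We know of no later quantitative version.

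For neural networks, the size needed to memorize a training set has long been studied [3, 4, 5]. Sontag [6] obtained lower bounds by placing opposite labels on nearby points and counting dimensions, and our lower bounds adapt his idea. A second line of work, starting from Maehara's sphericity [7], asks for the dimension of an *unconstrained* embedding that respects given distance comparisons. The worst-case dimension has order $\sqrt N$ for $N$ triplet comparisons [8], and the degeneracy bounds of Angelini et al. [9] give the same order for $N$ labelled pairs. These results account for our condition $m\gtrsim\sqrt N$. They do not address the cost of computing each coordinate by a curve.

We show that this cost is governed by the number of points at which the coordinate is nonzero, however many other points there are. We then build embeddings with sparse coordinates. The contributions are: **(I).** a measurer line of degree $O(s)$ that approximates any function supported on $s$ data points; **(II).** a fitting theorem for arbitrary pair labels, with explicit sizes that do not depend on the margin; **(III).** matching lower bounds for both worst-case and generic points; **(IV).** the optimal tradeoff among degree, number of lines and relative margin for class labels.

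**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb N_n=\{1,\dots,n\}$. A *training set* consists of a finite set $X\subset\mathbb R^d$ and two disjoint families $\mathcal X_{\rm Similar}$, $\mathcal X_{\rm Dissimilar}$ of unordered pairs of distinct points of $X$. It is *class-labelled* if $X$ is partitioned into classes, all pairs within a class are similar, and all other pairs are dissimilar. We assume $d\ge2$ throughout. Appendix E shows that this is necessary, both here and in [1, Theorem 2].

## 2 Folded Measurer Lines

This section writes the curvilinear distance in coordinates, describes the coordinates that one line can produce, and assembles them into an embedding.

### 2.1 A Coordinate Interpretation for Curvilinear Distance

A measurer line is a polynomial map $\theta:\mathbb R\to\mathbb R^d$ with $\theta(0)=0$. For $\theta\neq0$, the calibration point $T_\theta(x)$ is the smallest minimizer of $t\mapsto\|\theta(t)-x\|$. Put
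$$\sigma_\theta(t)=\int_0^t\|\theta'(\tau)\|\,d\tau,\qquad \varphi_\theta(x)=\sigma_\theta(1)\,\sigma_\theta(T_\theta(x)),$$
and $\varphi_0=0$. A tensor $\mathcal M\in\mathbb R^{m\times d\times c}$ specifies lines $\theta_1,\dots,\theta_m$ of degree at most $c$. The distance of [1, Eq. (8)] is then
$$\mathrm{Dist}_{\mathcal M}(x,x')=\|\Phi_{\mathcal M}(x)-\Phi_{\mathcal M}(x')\|,\qquad \Phi_{\mathcal M}=(\varphi_{\theta_1},\dots,\varphi_{\theta_m}).\tag{1}$$

**Definition 1.** *Let $D^+$ be the largest distance of a similar pair ($0$ if there is none), and $D^-$ the smallest distance of a dissimilar pair ($\infty$ if there is none). A tensor, or any map from $X$ to a Euclidean space, **fits** the training set if $D^->D^+$. It has **relative margin** $\gamma$ if $D^->(1+\gamma)D^+$.*

**Rescaling.** Replacing $\theta(t)$ by $\theta(\lambda t)$ with $\lambda>0$ multiplies $\varphi_\theta$ by $\sigma_\theta(\lambda)/\sigma_\theta(1)$, which can be any positive number. So if some tensor fits, then tensors of the same size attain every additive margin.

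**Definition 2.** *A function $f:X\to\mathbb R$ is **$c$-approximable** if it is a limit on $X$ of functions $\varphi_\theta+\text{const}$ with $\deg\theta\le c$.*

The inequalities of Definition 1 are strict. To find a tensor of size $m\times d\times c$ that satisfies them, it is therefore enough to find a map that satisfies them and has at most $m$ coordinates, all $c$-approximable.

### 2.2 Construction of One Line

Write $x=(a,y)\in\mathbb R\times\mathbb R^{d-1}$ and consider $\theta(t)=(u(t),\eta v(t))$ with $\eta$ small. If $u$ oscillates widely, this curve runs back and forth along the first axis and passes the data once on each *branch*. The point $x$ projects to the branch on which $\langle v(t),y\rangle$ is largest. Thus $v$ selects a branch for each point, and the lengths of the folds determine the resulting value of $\varphi_\theta$. The curve need not pass through the data. For generic points, all $d-1$ components of $v$ can be used for the selection.

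**Definition 3.** *Let $\chi_r(a,y)=(y,ay,\dots,a^{r-1}y)\in\mathbb R^{(d-1)r}$. A finite set $X$ is **generic** if, for every $r\ge1$, the images under $\chi_r$ of any $(d-1)r$ or fewer points of $X$ are linearly independent.*

Each of these conditions fails only on a proper algebraic subset. Indeed, taking the $a$'s distinct and using each basis vector at most $r$ times as $y$ gives a block Vandermonde matrix of full rank. Hence Lebesgue-almost every tuple of points is generic.

**Theorem 1.** *Let $f:X\to\mathbb R$ be nonzero at no more than $s$ points and take at most $L$ distinct nonzero values. Then $f$ is $c$-approximable*

*1). with $c=4s+2L+5$, for every finite $X$;*

*2). with $c=(L+2)(\lfloor s/(d-1)\rfloor+1)$, for every generic $X$.*

Neither bound depends on $|X|$. This is what allows several lines to share the work.

### 2.3 Embedding Algorithm

Regard the labelled pairs as the edges of a graph. Algorithm 1 first places the two ends of every edge at distance $\sqrt2$. It then perturbs at least half of the edges in the correct direction, and treats the others recursively at a smaller scale.

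> **Algorithm 1** Sparse embedding of labelled pairs.
>
> **Input:** A graph on $X$ with $N$ labelled edges, and an integer $s\ge1$. If $N=0$, return the map with no coordinates.
>
> 1). Ignore isolated vertices. Call a vertex *high* if its degree exceeds $\sqrt N$, and *low* otherwise. Give each high vertex a colour of its own.
>
> 2). A *wedge* is a two-edge path on low vertices. It is *bad* if its two ends have the same colour. Colour the low vertices one at a time from $\lceil5\sqrt N\rceil$ further colours. At each step avoid the colours of neighbours and, subject to this, create as few bad wedges as possible.
>
> 3). Call an edge *resolved* if it lies in no bad wedge. Orient each resolved edge, taking a high endpoint as its tail if it has one.
>
> 4). Split each colour class into as few *blocks* of size at most $s$ as possible. For a block $S$, let $A_S$ be the set of heads of resolved edges with tail in $S$. Split $A_S$ into $p_S=\max\{1,\lceil|A_S|/s\rceil\}$ *chunks* of size at most $s$, allowing an empty chunk.
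>
> 5). For each block $S$ and each of its chunks $C$, create one coordinate of each of two maps $H$ and $\Lambda$. The coordinate of $H$ is $p_S^{-1/2}$ on $S$. The coordinate of $\Lambda$ at $x'\in C$ is $+1$ if the edge from $S$ to $x'$ is similar, and $-1$ if it is dissimilar. All other values are $0$.
>
> 6). Obtain $\Psi$ by running the algorithm on the unresolved edges.
>
> **Output:** $\Phi=(H+\varepsilon\Lambda,\ \varepsilon^{3/4}\Psi)$ for a sufficiently small $\varepsilon>0$.

Appendix B proves that the output fits the training set with $O(\sqrt N+N/s)$ coordinates. Each coordinate is supported on at most $2s$ points and has at most three nonzero values, so both parts of Theorem 1 apply efficiently.

## 3 Theoretical Analysis

We now state the fitting theorem, its converse, and the tradeoff for class labels. The proofs are in the supplementary material.

### 3.1 Fitting Capability

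**Theorem 2.** *Consider a training set with at most $N$ pairs, labelled arbitrarily. Let $m\ge56\sqrt N$, and assume one of the following:*

*1). $c\ge 96N/m+19$;*

*2). $X$ is generic and $c\ge \dfrac{120N}{m(d-1)}+15$.*

*Then for every $\Delta_{\rm margin}>0$ there is $\mathcal M\in\mathbb R^{m\times d\times c}$ such that*
$$\mathrm{Dist}_{\mathcal M}(z,z')-\mathrm{Dist}_{\mathcal M}(x,x')>\Delta_{\rm margin}\tag{2}$$
*for all $\{x,x'\}\in\mathcal X_{\rm Similar}$ and $\{z,z'\}\in\mathcal X_{\rm Dissimilar}$.*

This is the conclusion of [1, Theorem 2], with no class structure assumed and with sizes fixed in advance. For example, $O(\sqrt N)$ lines of degree $O(\sqrt N)$ always suffice, and so do $96N$ lines of degree $20$. For generic points, $O(\sqrt N+N/d)$ lines of degree $16$ suffice.

### 3.2 Optimality

**Theorem 3.** *Suppose that each training set with generic points and at most $N$ pairs is fitted by some tensor in $\mathbb R^{m\times d\times c}$. Then*
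$$m\ge\lfloor\sqrt{N/2}\rfloor-1\qquad\text{and}\qquad m(dc+2)\ge N/3.\tag{3}$$
*If the same holds without the restriction to generic points, then also*
$$m(3c+1)\ge N/3.\tag{4}$$

Both parts of Theorem 2 are therefore optimal up to absolute constants, simultaneously in $N$, $m$, $d$ and $c$. A larger dimension saves a factor of order $d$ on generic points and at most a constant factor in the worst case.

### 3.3 Class Labels and Relative Margin

A class-labelled set of $n$ points has about $n^2/2$ pairs, but its structure allows much smaller tensors. It also allows any prescribed relative margin, which, unlike an additive margin, cannot be gained by rescaling.

**Theorem 4.** *Let $n\ge2$, $m\ge1$, $\gamma>0$, and $\mu=\max\{\min(\gamma,1),\,m^{-1/2}\}$. Consider fitting class-labelled sets of at most $n$ points with relative margin $\gamma$ by tensors in $\mathbb R^{m\times d\times c}$.*

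*1). Every such set can be fitted if $c\ge72\mu n+17$. Some set with two classes cannot be fitted if $3c+1<\mu\lfloor n/2\rfloor/24$.*

*2). Every generic set with at most $2^{\sqrt m}$ classes can be fitted if $c\ge36\mu n/(d-1)+9$. Some generic set with two classes cannot be fitted if $dc+2<\mu\lfloor n/2\rfloor/24$.*

The optimal degree is thus $\Theta(1+\mu n)$ in case 1) and $\Theta(1+\mu n/d)$ in case 2). For $\gamma\le1$, using $m$ lines lowers the degree by a factor of order $\sqrt m$ until $m$ reaches $\gamma^{-2}$, and further lines do not change its order. If no relative margin is prescribed, the upper bounds still hold, and we prove the lower bounds with $1/m$ in place of $\mu$. These match when $m$ is bounded.

## 4 Conclusion

We determined, up to absolute constants, the tensor sizes with which CDML fits every set of $N$ labelled pairs, for arbitrary and for generic points. We also found the optimal degree for class labels at every positive relative margin. For class labels with no prescribed relative margin and growing $m$, our bounds leave a gap between $n/m$ and $n/\sqrt m$. We do not bound the coefficients of the curves. The hard instances contain nearby points, so well-separated data may admit smaller tensors, as they admit smaller ReLU networks [5].

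---

# Supplementary Material

## A Proof of Theorem 1 (Sparse Coordinates)

We need two lemmas. The first is a case of Davis's theorem on polynomials with prescribed critical values [10], and we include its proof for completeness.

**Lemma 1.** *Let $B\ge2$ and $\alpha_1<\dots<\alpha_B$. There is a polynomial $U$ of degree $B$ with real zeros $\tau_1<\dots<\tau_B$ such that $\int_{\tau_i}^{\tau_{i+1}}|U'|=\alpha_{i+1}-\alpha_i$ for all $i<B$.*

*Proof.* For $B=2$, scale $t(t-1)$. Let $B\ge3$ and $\ell_i=\alpha_{i+1}-\alpha_i$. For $g$ in the simplex $\{g\in\mathbb R_{\ge0}^{B-2}:\sum g_i=1\}$, put
$$\xi_1=0,\qquad \xi_{i+1}=\xi_i+g_i,\qquad p(t)=\prod_{i=1}^{B-1}(t-\xi_i),\qquad A_i=\int_{\xi_i}^{\xi_{i+1}}|p|.$$
The map $g\mapsto A/\sum_i A_i$ is continuous and sends every face of the simplex into itself. By a standard consequence of Brouwer's theorem, it is onto.

We can therefore choose distinct $\xi_i$ and a multiple $U'$ of $p$ with $\int_{\xi_i}^{\xi_{i+1}}U'=(-1)^{i+1}(\ell_i+\ell_{i+1})/2$. The primitive with $U(\xi_1)=-\ell_1/2$ satisfies $U(\xi_i)=(-1)^i\ell_i/2$ for all $i$. It has one zero in each of its $B$ intervals of monotonicity, and its variation between $\tau_i$ and $\tau_{i+1}$ is $2|U(\xi_i)|=\ell_i$. □

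For small $z$, the equation $U(t)=z$ has exactly $B$ solutions $t_1(z),\dots,t_B(z)$. They are analytic in $z$, with $t_\beta(0)=\tau_\beta$ and $t_\beta'(0)\ne0$. We call the indices $\beta$ *branches*.

**Lemma 2.** *Fix orthonormal coordinates $x=(a,y)$, a map $\kappa:X\to\mathbb N_B$, and $c\ge B$. Suppose that for every sufficiently small $h>0$ there is a polynomial map $v:\mathbb R\to\mathbb R^{d-1}$ of degree at most $c$ with*
$$\langle v(t_{\kappa(x)}(ha)),y\rangle>\langle v(t_\beta(ha)),y\rangle\quad\text{for all }x=(a,y)\in X\setminus\{0\},\ \beta\ne\kappa(x).\tag{A.1}$$
*Then $x\mapsto\alpha_{\kappa(x)}$ is $c$-approximable.*

*Proof.* Translate $t$ so that $\tau_{\kappa(0)}=0$ if $0\in X$, and $\tau_1=0$ otherwise. Fix $h$. Adding a small linear map and then a constant to $v$ preserves (A.1). So we may assume that the vectors $v(\tau_\beta)$ are distinct and that $v(0)=0$.

Put $u=U/h$ and $\theta_\eta=(u,\eta v)$ for $\eta>0$. This measurer line vanishes only at $t=0$, so $T_{\theta_\eta}(0)=0$.

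For $x=(a,y)\in X\setminus\{0\}$, write $t^*=t_{\kappa(x)}(ha)$ and $t_\eta=T_{\theta_\eta}(x)$. Comparison with $t=0$ gives $|u(t_\eta)-a|\le\|x\|$, so $t_\eta$ is bounded uniformly in $\eta$. Since $u(t^*)=a$, comparison with $t^*$ gives
$$(u(t_\eta)-a)^2+2\eta\langle v(t^*)-v(t_\eta),y\rangle\le\eta^2\|v(t^*)\|^2.$$
Every limit point $\bar t$ of $t_\eta$ as $\eta\to0$ thus satisfies $u(\bar t)=a$. Dropping the square and dividing by $\eta$ gives $\langle v(\bar t),y\rangle\ge\langle v(t^*),y\rangle$. By (A.1), $\bar t=t^*$.

Also $h\sigma_{\theta_\eta}(t)\to\int_0^t|U'|$ locally uniformly. Hence for every $x\in X$, including the origin,
$$\lim_{\eta\to0}h\,\sigma_{\theta_\eta}(T_{\theta_\eta}(x))=\int_0^{t_{\kappa(x)}(ha)}|U'|.$$
By rescaling, each function under the limit equals some $\varphi_\theta$ with $\deg\theta\le c$. As $h\to0$, the right side tends to $\int_0^{\tau_{\kappa(x)}}|U'|$, which is $\alpha_{\kappa(x)}$ minus a constant. □

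**Proof of Theorem 1.** In both parts we attach a nominal value to each branch, so that the branch $\kappa(x)$ has nominal value $f(x)$. We choose distinct numbers $\alpha_\beta$ arbitrarily close to the nominal values, order the branches accordingly, and take $U$ from Lemma 1. Limits of $c$-approximable functions are $c$-approximable, so it suffices to verify the hypothesis of Lemma 2.

**1).** Choose orthonormal coordinates such that the first coordinate $a(x)$ is injective on $X\cup\{0\}$ and the second coordinate $b(x)$ is nonzero on $X\setminus\{0\}$. Take the branches $\beta=(\nu,\omega)$, with nominal value $\nu\in f(X)\cup\{0\}$ and sign $\omega\in\{\pm1\}$. Then $B\le2L+2$. Put $\kappa(x)=(f(x),\operatorname{sign}b(x))$, with sign $+1$ at the origin.

For $\nu\ne0$, let $S_\beta$ be the set of nonzero points assigned to $\beta$, and let $s_\omega=\sum_{\nu\ne0}|S_{(\nu,\omega)}|$. Define
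$$P_\beta(t)=\prod_{x\in S_\beta}\big(t-t_\beta(h\,a(x))\big)\quad(\nu\ne0),\qquad P_\beta(t)=(t-\tau_\beta)^{s_\omega+1}\quad(\nu=0).$$
The monic polynomials $(t-\tau_\beta)P_\beta^2$ are pairwise coprime for all small $h$, including $h=0$. Their degrees sum to at most $2s+2(s+2)+B\le4s+2L+6$. By the Chinese remainder theorem, there is a unique polynomial $p$, of degree less than the sum of their degrees, with
$$p\equiv\omega(1-P_\beta^2)\pmod{(t-\tau_\beta)P_\beta^2}\qquad\text{for every }\beta=(\nu,\omega).\tag{A.2}$$
This linear system is continuous in $h$ and invertible at $h=0$. So the coefficients of $p$, and those of the quotients in (A.2), stay bounded as $h\to0$. Set $v=(p,0,\dots,0)$.

Fix $x\in X\setminus\{0\}$, with first two coordinates $a,b$. Since $t_\beta(ha)-\tau_\beta=O(h)$, (A.2) gives
$$p(t_\beta(ha))=\omega(1-\rho_\beta),\qquad \rho_\beta=P_\beta(t_\beta(ha))^2\,(1+O(h)).$$
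For $a'\ne a$, the difference $t_\beta(ha)-t_\beta(ha')$ has exact order $h$. Hence $\rho_\beta=0$ if $x\in S_\beta$, and otherwise $\rho_\beta$ is positive and of exact order $h^{2\deg P_\beta}$.

The score $\langle v(t_\beta(ha)),y\rangle/|b|$ equals $1-\rho_\beta$ on branches with $\omega=\operatorname{sign}b$. On the other branches it equals $-1+\rho_\beta$, which is at most $O(h)$. There are two cases.

- If $f(x)\ne0$, the branch $\kappa(x)$ has score $1$, and every other score is smaller.
- If $f(x)=0$, then $\deg P_{\kappa(x)}=s_\omega+1$ exceeds $\deg P_\beta$ for every other branch of the same sign. So the score of $\kappa(x)$ tends to $1$ and is strictly the largest for small $h$.

This proves (A.1) with $c=4s+2L+5\ge B$.

**2).** Let $S$ be the support of $f$ and $r=\lfloor s/(d-1)\rfloor+1$, so that $(d-1)r\ge s+1$. Let $\mathcal G$ be the space of linear functionals of $\chi_r(x)$. These are the functions $\langle w(a),y\rangle$ with $w$ a polynomial map of degree less than $r$.

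By genericity, for each nonzero value $\nu$ of $f$ there is $g_\nu\in\mathcal G$ equal to $1$ on $f^{-1}(\nu)$ and to $0$ on the rest of $S$. Moreover, no $\chi_r(x)$ with $x\in X\setminus S$ lies in the span of $\chi_r(S)$. So some $g\in\mathcal G$ vanishes on $S$ and nowhere else on $X$. Scale it so that $|g|>|g_\nu|$ on $X\setminus S$ for all $\nu$.

Take one branch for each $\nu\neq0$, and two branches $\pm$ of nominal value $0$ with $g_\pm=\pm g$. Then $B\le L+2$. For each $x\in X$ there is a unique branch $\kappa(x)$ maximizing $g_\beta(x)$, and its nominal value is $f(x)$.

Write $g_\beta=\langle w_\beta(a),y\rangle$, let $E_\beta$ be the Lagrange basis for the nodes $\tau_\beta$, and put
$$v(t)=\sum_\beta E_\beta(t)\,w_\beta(U(t)/h).$$
Its degree is less than $Br$. As $h\to0$,
$$\langle v(t_\beta(ha)),y\rangle=\sum_{\beta'}E_{\beta'}(t_\beta(ha))\,g_{\beta'}(x)\longrightarrow g_\beta(x).$$
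So (A.1) holds for small $h$, with $c=(L+2)r$. □

## B Proof of Theorem 2 (Fitting Capability)

The following lemma analyses Algorithm 1.

**Lemma 3.** *The output $\Phi$ of Algorithm 1 has at most $28\sqrt N+6N/s$ coordinates. Each is supported on at most $2s$ points and has at most three nonzero values. There is a number $\tau$ such that $\|\Phi(x)-\Phi(x')\|^2$ is less than $\tau$ on similar edges and greater than $\tau$ on dissimilar edges.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial.

*Colouring.* The number of wedges is at most $\sum_{x\text{ low}}\binom{\deg x}{2}\le N^{3/2}$. When a low vertex is coloured, at least $4\sqrt N$ colours are available. If it is an end of $k$ wedges whose other end is already coloured, some available colour makes at most $k/(4\sqrt N)$ of them bad. Each wedge is counted at exactly one step. So there are at most $N/4$ bad wedges and at most $N/2$ unresolved edges.

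The colouring is proper, and it has the following property:
$$\text{if }x\to x'\text{ is resolved, then }x\text{ is the only neighbour of }x'\text{ with the colour of }x.\tag{B.1}$$
This is clear if $x$ is high. Otherwise $x$ and $x'$ are both low, and a second such neighbour would complete a bad wedge. In particular, step 5 is well defined.

*Counting.* There are at most $2\sqrt N+\lceil5\sqrt N\rceil\le8\sqrt N$ colours and at most $2N$ non-isolated vertices. Hence there are at most $8\sqrt N+2N/s$ blocks. Since $\sum_S|A_S|\le N$, there are at most $8\sqrt N+3N/s$ chunks. With the coordinates of $\Psi$, the total is at most
$$8\sqrt N+3N/s+28\sqrt{N/2}+3N/s\le28\sqrt N+6N/s.$$
Blocks are independent sets, so $S\cap A_S=\emptyset$. Each coordinate of $H+\varepsilon\Lambda$ is therefore supported on at most $2s$ points, with nonzero values among $p_S^{-1/2}$ and $\pm\varepsilon$.

*Separation.* Let $\{x,x'\}$ be an edge, and let $S$ be the block of $x$. The vectors $H(x)$ and $H(x')$ are orthonormal, and $\langle H(x),\Lambda(x)\rangle=\langle H(x'),\Lambda(x')\rangle=0$. The squared distance under $H+\varepsilon\Lambda$ is thus
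$$2-2\varepsilon\big(\langle H(x),\Lambda(x')\rangle+\langle H(x'),\Lambda(x)\rangle\big)+O(\varepsilon^2).$$
By (B.1), $x'\in A_S$ exactly when this edge is resolved and oriented $x\to x'$. In that case $\langle H(x),\Lambda(x')\rangle=\pm p_S^{-1/2}$, with the upper sign for a similar edge. In every other case this inner product is $0$. Consequently
$$\|\Phi(x)-\Phi(x')\|^2=\begin{cases}2\mp2\varepsilon p_S^{-1/2}+O(\varepsilon^{3/2}),& x\to x'\text{ resolved},\\[2pt] 2+\varepsilon^{3/2}\|\Psi(x)-\Psi(x')\|^2+O(\varepsilon^2),&\{x,x'\}\text{ unresolved}.\end{cases}$$
If $\tau'$ is the threshold for $\Psi$, then $\tau=2+\varepsilon^{3/2}\tau'$ works for small $\varepsilon$. □

**Proof of Theorem 2.** We may assume $N\ge1$. Apply Lemma 3 with $s=\lceil12N/m\rceil$. It gives a fitting map with at most $m/2+m/2=m$ coordinates. By Theorem 1 with support size $2s$ and $L=3$, every coordinate is approximable with degree
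$$8s+11\le96N/m+19.$$
If $X$ is generic, every coordinate is approximable with degree at most
$$5\Big(\frac{2s}{d-1}+1\Big)\le\frac{120N}{m(d-1)}+15.$$
In either case a tensor in $\mathbb R^{m\times d\times c}$ fits the training set, and rescaling gives (2). □

## C Proof of Theorem 3 (Optimality)

Lemma 4 adapts Sontag's dimension count [6]. Arc length is not semialgebraic, so we first pass to calibration points. The bound $J$ must also be independent of the resolution $\delta$, because $\delta$ will depend on $m$ and $\gamma$.

We use the following standard facts [11, Chapters 2 and 4]. Sets defined by first-order formulas over the real field are semialgebraic. Taking the closure or a projection of a semialgebraic set does not increase its dimension. The boundary of a semialgebraic subset of $\mathbb R^e$ has dimension less than $e$. A semialgebraic family with base of dimension at most $p$ and fibres of dimension at most $q$ has total dimension at most $p+q$.

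**Lemma 4.** *Let either $V=\mathbb R^d$ and $J=dc+2$, or let $V$ be a straight line through the origin and $J=3c+1$. For all $k\ge1$ and $\delta>0$ there are disjoint open balls $B_1,\dots,B_k$ of $V$ with the following property. Choose any $x_j,x_j'\in B_j$, and let $X$ be the set of chosen points. Then for every measurer line $\theta$ of degree at most $c$, at most $J$ indices $j$ satisfy*
$$|\varphi_\theta(x_j)-\varphi_\theta(x_j')|>\delta\,\big(\max_X\varphi_\theta-\min_X\varphi_\theta\big).\tag{C.1}$$

*Proof.* We may assume $\theta\ne0$. By equivalence of norms on polynomials of bounded degree and an affine change of variable, there is $C=C(c,d)$ such that, whenever $t_0<t_1$,
$$\max_{[t_0,t_1]}\|\theta'\|\le\frac{C}{t_1-t_0}\int_{t_0}^{t_1}\|\theta'\|.\tag{C.2}$$
Fix an integer $R\ge C/\delta$.

The point $T_\theta(x)$ is the least minimizer of $\|\theta(t)\|^2-2\langle\theta(t),x\rangle$. It is therefore a semialgebraic function $T(\pi,x)$ of $x\in V$ and a parameter $\pi$ in a semialgebraic subset of $\mathbb R^{J-2}$. For $V=\mathbb R^d$, the parameter consists of the $dc$ coefficients of $\theta$. For $V=\mathbb Ru$, it consists of the $2c-1$ coefficients of $\|\theta\|^2$ and the $c$ coefficients of $\langle\theta,u\rangle$.

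For $z=(\pi,t_0,t_1)\in\mathbb R^J$ with $t_0<t_1$, define
$$\iota_z(x)=\#\{l\in\{0,\dots,R\}:\ t_0+l(t_1-t_0)/R\le T(\pi,x)\}.$$
Let $Z_z\subset V$ be the set where $\iota_z$ is not locally constant, and let $e=\dim V$. The sets $Z_z$ form a semialgebraic family. Each is the union of the boundaries of finitely many level sets, so it has dimension at most $e-1$. Hence
$$W=\bigcup_z (Z_z)^{J+1}\subset V^{J+1}$$
has dimension at most $J+(J+1)(e-1)<(J+1)e$, and its closure $\overline W$ is nowhere dense.

Choose $k$ distinct points of $V$ such that no $(J+1)$-tuple of distinct points among them lies in $\overline W$. Let $B_1,\dots,B_k$ be sufficiently small disjoint balls around them. Then every $Z_z$ meets at most $J$ of the balls. On each of the other balls, $\iota_z$ is constant by connectedness.

Given $X$ and $\theta$, let $t_0$ and $t_1$ be the minimum and maximum of $T_\theta$ on $X$. If they are equal, there is nothing to prove. Otherwise $\iota_z(x_j)=\iota_z(x_j')$ for all but at most $J$ indices, and for these indices $|T_\theta(x_j)-T_\theta(x_j')|\le(t_1-t_0)/R$. By (C.2), the arc between the two calibration points has length at most $\delta(\sigma_\theta(t_1)-\sigma_\theta(t_0))$. Multiplying by $\sigma_\theta(1)$ shows that (C.1) fails for these indices. □

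**Proof of Theorem 3.** For a tensor and points $x_j,x_j'$, put $w_j=\Phi_{\mathcal M}(x_j)-\Phi_{\mathcal M}(x_j')\in\mathbb R^m$. Expanding squares gives
$$2\langle w_j,w_l\rangle=\mathrm{Dist}^2(x_j,x_l')+\mathrm{Dist}^2(x_j',x_l)-\mathrm{Dist}^2(x_j,x_l)-\mathrm{Dist}^2(x_j',x_l').\tag{C.3}$$

First let $k=\lfloor\sqrt{N/2}\rfloor$ and take $2k$ generic points. For $j\ne l$, label $\{x_j,x_l'\}$ similar, and label $\{x_j,x_l\}$ and $\{x_j',x_l'\}$ dissimilar. This uses $2k(k-1)\le N$ pairs. For a fitting tensor, (C.3) shows that the $w_j$ have pairwise negative inner products. At most $m+1$ vectors of $\mathbb R^m$ have this property, so $m\ge k-1$.

Next let $k=\lceil N/3\rceil$ and $\delta=1/(6\sqrt m)$, and choose $x_j\ne x_j'$ in the balls of Lemma 4. When $V=\mathbb R^d$ we choose them generic, which is possible because the balls are open. Label each $\{x_j,x_j'\}$ dissimilar. For $j\ge2$, label $\{x_1,x_j\}$ and $\{x_1',x_j'\}$ similar. This uses $3k-2\le N$ pairs.

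Take a fitting tensor, and let $D>0$ be the diameter of $\Phi_{\mathcal M}(X)$. For every $j$, the triangle inequality gives $D\le\|w_j\|+4D^+\le5\|w_j\|$. So some coordinate of $w_j$ has absolute value at least $D/(5\sqrt m)>\delta D$. Each coordinate of $\Phi_{\mathcal M}$ varies by at most $D$ on $X$. By Lemma 4, a given coordinate can therefore serve at most $J$ indices $j$. Hence
$$mJ\ge k.\tag{C.4}$$
The two choices of $V$ give the second inequality of (3) and inequality (4). □

## D Proof of Theorem 4 (Class Labels)

**Upper bounds for $\mu>1/6$.** Number the classes $0,\dots,K-1$. For part 1), use the class number as the only coordinate. By Theorem 1 it is approximable with degree $6n+5\le36\mu n+5$.

For part 2), use the $\lceil\log_2K\rceil\le m$ binary digits of the class number. Each is approximable with degree at most $3(n/(d-1)+1)\le18\mu n/(d-1)+3$. Both maps have $D^+=0<D^-$, so they have relative margin $\gamma$.

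**Upper bounds for $\mu\le1/6$.** Put $q=1/(3\mu)$ and $s=\lceil2n/q\rceil=\lceil6\mu n\rceil$. Then $\gamma\le\mu$ and $2\le q\le\sqrt m/3$. Call a class *large* if it has more than $s$ points, and *small* otherwise.

Split each large class into as few groups of size at most $s$ as possible. There are at most $2n/s\le q$ groups in all. For a class with $Q$ groups, create the coordinate $\mathbf 1_{G\cup G'}$ for each pair of its groups, and the coordinate $\sqrt{q-Q+1}\,\mathbf 1_G$ for each of its groups. This uses at most $q(q+1)/2\le m/9$ coordinates in total. The image of each point in a large class has squared norm $q$. Points of one group have the same image. The inner product is $1$ between different groups of one class, and $0$ between different classes.

Collect the small classes into bundles, closing a bundle as soon as it has more than $s$ points. Each bundle has at most $2s$ points, and there are at most $n/s+1\le q$ bundles. Number the classes of each bundle $1,2,\dots$, and give the bundle coordinates that vanish outside it:

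- For part 1), use one coordinate, equal to $\sqrt{2q}$ times the class number.
- For part 2), use $\sqrt{2q}$ times each binary digit of the class number. There are at most $\sqrt m+1\le2\sqrt m$ digits.

The total number of coordinates is at most $m/9+2m/3\le m$. A small class is mapped to a single point, at distance at least $\sqrt{2q}$ from the image of every other class. Therefore $(D^+)^2\le2q-2$ and $(D^-)^2\ge2q$. The map has relative margin $\gamma$, because
$$(1+\gamma)^2\le1+3\mu=1+\frac1q<\frac{q}{q-1}.$$

Every coordinate is supported on at most $2s$ points, and in part 2) it has at most one nonzero value. Theorem 1 gives degree $12s+5\le72\mu n+17$ in part 1). In part 2) it gives degree at most $3(2s/(d-1)+1)\le36\mu n/(d-1)+9$.

**Lower bounds.** We may assume $\gamma\le1$. Apply Lemma 4 with $k=\lfloor n/2\rfloor$ and $\delta=\gamma/(24m)$. For part 1), let $V$ be a line. For part 2), let $V=\mathbb R^d$ and choose generic points. The two classes are $\{x_1,\dots,x_k\}$ and $\{x_1',\dots,x_k'\}$, where $x_j\ne x_j'$.

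Suppose that a tensor has relative margin $\gamma$, and rescale it so that $\Phi_{\mathcal M}(X)$ has diameter $1$. Then $1\le D^-+2D^+\le3D^-$. By (C.3), for all $j,l$, including $j=l$,
$$\langle w_j,w_l\rangle\ge(D^-)^2-(D^+)^2\ge\frac{1-(1+\gamma)^{-2}}9\ge\frac\gamma{12}.$$
Obtain $\widetilde w_j$ from $w_j$ by setting to zero every entry of absolute value at most $\delta$. All entries of the $w_j$ have absolute value at most $1$, so
$$\langle\widetilde w_j,\widetilde w_l\rangle\ge\gamma/12-m\delta=\gamma/24.\tag{D.1}$$

By Lemma 4, each coordinate is nonzero in at most $J$ of the vectors $\widetilde w_j$. By (D.1), each of the $k^2$ ordered pairs $(j,l)$ shares a nonzero coordinate. Hence $k^2\le mJ^2$. The Cauchy–Schwarz inequality, applied in each coordinate, also gives
$$\frac{k^2\gamma}{24}\le\Big\|\sum_j\widetilde w_j\Big\|^2\le J\sum_j\|\widetilde w_j\|^2\le Jk.$$
Thus $J\ge k\max\{m^{-1/2},\gamma/24\}\ge\mu k/24$, which proves both lower bounds. □

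For the remark after Theorem 4, note that a tensor that merely fits these two classes also fits the pairs used for (C.4), and that $\delta\le1/(6\sqrt m)$. The same argument then gives $J\ge\lfloor n/2\rfloor/m$.

## E The Case $d=1$

Let $\theta$ be a nonconstant real polynomial. Replacing $(\theta,x)$ by $(-\theta,-x)$ if necessary, assume that $\theta(t)\to-\infty$ as $t\to-\infty$. Then $T_\theta(x)$ is the first $t$ with $\theta(t)=\min\{x,\sup\theta\}$, which is nondecreasing in $x$. Every $\varphi_\theta$ is therefore monotone, and (1) gives $\mathrm{Dist}_{\mathcal M}(0,2)\ge\mathrm{Dist}_{\mathcal M}(0,1)$ for every tensor. So no tensor of any size fits the two classes $\{0,2\}$ and $\{1\}$.
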